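# The Effective Model: Classifying the Infinite-Width Limits of Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A network whose layers are all wide trains like its linearization and is described by the neural tangent kernel (NTK) [Jacot et al., 2018, Lee et al., 2019, Yang and Littwin, 2021, Zhu et al., 2022]. Rudner et al. [2019] carried this picture over to natural gradient descent. They solved the linearized dynamics, bounded the error of linearizing, and asked for which architectures the true and linearized dynamics give similar distributions over functions. Size alone does not settle this, since one bottleneck or attention head can keep a very large network nonlinear [Liu et al., 2020, Hron et al., 2020]. Such limits have been computed case by case, mostly at initialization [Agrawal et al., 2020, Sakai et al., 2025] and, for bottlenecks, during training [Littwin et al., 2021]. General criteria describe when training is linear [Shem-Ur et al., 2024], but they do not identify the limit when it is not.

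Here we classify the limits, linear or not, assuming only that the mean squared derivatives of the network at Gaussian initialization stay bounded. Every sequence of such networks has a subsequence that trains like one *effective model*. This model has independent Gaussian parameters whose variances are reciprocals of integers, and every such model occurs. We also show that convergence of forward passes at correlated initializations implies convergence of training. Both results cover natural gradient descent, its damped versions and gradient descent, until the dynamics blow up, and through infinite time if they do not. For standard smooth architectures with arbitrary widths, we prove that blow-up requires the Gram matrix to degenerate and that the effective model is a deep Gaussian process.

Two ingredients come from elsewhere. The decomposition of Gaussian polynomials into nearly Gaussian factors is due, in several forms, to Kane [2012], De and Servedio [2014] and Herry et al. [2023]. We need a version that preserves gradients, and prove it. Our stability argument follows Crippa and De Lellis [2008] and its Gaussian version by Ambrosio et al. [2018], and extends it to the whole training trajectory.

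## 2 Preliminaries

We first define the class of models, the training algorithms, and the sense in which training converges.

### 2.1 Networks and Models

Fix $N$ inputs, comprising training and test points, and write $F(\theta)=(f_\theta(x_1),\dots,f_\theta(x_N))$. Several outputs at one input count as several inputs. Throughout, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm.

**Definition 1** (Model). *A model is a finite or countable list of positive integers $d_j$, called orders, together with $F\in L^2(\gamma;\mathbb R^N)$, where the parameters $\theta_j\sim\mathcal N(0,1/d_j)$ are independent under $\gamma$. A network is a model with finitely many parameters, all of order one.*

The operator $L=\sum_j(\partial_j^2-d_j\theta_j\partial_j)$ is diagonal in the Hermite basis $\prod_jh_{\alpha_j}(\sqrt{d_j}\theta_j)$, with eigenvalues $-\sum_jd_j\alpha_j$. We call $\sum_jd_j\alpha_j$ the *degree* and write $\Pi_a$ for the projection onto degree $a$. For a Hilbert-valued function $u$, let $\|u\|_{(r)}=\|(1-L)^ru\|_{L^2(\gamma)}$. Expanding in this basis gives

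$$\|\nabla u\|_{(r)}\le\|u\|_{(r+1)},\qquad \|u\|_{(r)}^2\le\|u\|_{(0)}\|u\|_{(2r)}.\tag{1}$$

**Assumption 1** (Smoothness at Initialization). *For a fixed sequence $B=(B_r)$, we have $\|F\|_{(r)}\le B_r$ for every integer $r\ge0$.*

Let $\mathfrak M_B$ be the class of these models. Those with finitely many parameters, which we call finite, are smooth functions. For networks, Assumption 1 amounts to bounding $\mathbb E|\nabla^rF|^2$ for each $r$, independently of size. Section 4 verifies it for standard architectures.

### 2.2 Natural Gradient Descent and Gradient Descent

The NTK is $\Theta_{ij}=\nabla F_i\cdot\nabla F_j$. A *run* is specified by a training set $\mathcal X\subseteq\{1,\dots,N\}$, labels $\mathcal Y$, and a damping level $\rho\in[0,1]$. It starts at $\theta_0\sim\gamma$ and follows

$$\dot\theta_t=-\nabla F_{\mathcal X}^\top A\,g,\qquad g=F_{\mathcal X}-\mathcal Y,\qquad A=\big(\rho I+(1-\rho)\Theta_{\mathcal{XX}}\big)^{-1}.\tag{2}$$

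For $\rho=1$ this is gradient descent. For $\rho=0$ it is natural gradient descent, and $\Theta_{\cdot\mathcal X}A$ is the natural NTK of Rudner et al. [2019], up to a constant factor.

### 2.3 The Record of a Run

Natural gradient descent is undefined once $\Theta_{\mathcal{XX}}$ is singular, so our notion of convergence must allow for blow-up. Let $X_iu=\nabla F_i\cdot\nabla u$, and define

$$w_t=\big(F,\,LF,\,\Theta,\,(X_i\Theta)_i\big)(\theta_t),\qquad \lambda_t=\lambda_{\min}(\Theta_{\mathcal{XX}}(\theta_t))+\rho e^{-t},$$

$$m_t=1+\sup_{s\le t}\big(|w_s|+1/\lambda_s\big),\qquad R_t=\big(1/m_t,\;w_t/m_t^2\big).\tag{3}$$

Once the solution ceases to exist, set $m_t=\infty$ and $R_t=0$. We call $R$ the *record* of the run. It is a bounded continuous path on $[0,\infty]$ (Appendix A), and we compare records in the supremum norm.

The record determines the predictions and the NTK whenever $m_t<\infty$. In particular, if records converge in law and $m_T$ is tight for some $T\le\infty$, then $(w_t)_{t\le T}$ converges in law in the supremum norm.

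## 3 Training Dynamics in the Infinite-Width Limit

We begin by extending training to infinitely many parameters. We then show that initialization determines training, and describe all possible limits.

### 3.1 Training a Model with Infinitely Many Parameters

The *sections* $F^\ell=\mathbb E[F\mid\theta_1,\dots,\theta_\ell]$ of a model in $\mathfrak M_B$ are finite models in $\mathfrak M_B$.

**Proposition 1** (Dimension-Free Stability). *Fix a run.*

1. *For $F\in\mathfrak M_B$, the records of its sections converge in probability. Their limit, which we call the record of $F$, comes from a path with $\theta_t-\theta_0\in\ell^2$ that solves (2) in integral form while $m_t<\infty$.*
2. *For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $F,F'\in\mathfrak M_B$ have the same orders and initial point, and $\|F-F'\|_{(0)}\le\eta$, then $\mathbb E\sup_t|R_t-R_t'|\le\varepsilon$.*

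*Proof.* See Appendix A. □

### 3.2 Forward Passes Determine Training

Consider a rooted tree in which every node has countably many children. Draw the root parameters from $\gamma$. Obtain each child from its parent by

$$\theta_j'=2^{-d_j}\theta_j+\sqrt{(1-4^{-d_j})/d_j}\;\xi_j,$$

with fresh standard Gaussians $\xi_j$. For a network this is $\theta'=\frac12\theta+\frac{\sqrt3}2\xi$. Every node is thus an ordinary initialization.

The *forward law* of a model is the joint law of $F$ at all nodes. Forward laws converge when their finite-dimensional distributions do. They involve no labels, gradients or small perturbations.

**Theorem 1** (Initialization Determines Training). *Let $F_k,\Psi\in\mathfrak M_B$, and suppose that the forward laws of $F_k$ converge to that of $\Psi$. Then, for any finite collection of runs sharing an initial point, the records of $F_k$ converge jointly in law to those of $\Psi$.*

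*Proof.* See Appendix B. □

The prior over functions alone would not suffice. Let $F=(\theta_1+Z,\theta_1)$, and train on the first output. If $Z$ is a second weight, natural gradient descent moves the test output by half the initial residual. If $Z=k^{-1/2}\sum_{i\le k}a_ib_i$ for weights $a_i,b_i$, the limiting prior is the same. However, $|\nabla Z|^2\to2$, and the test output moves by a third.

### 3.3 Classification of the Limits

In this example, $2k$ weights merge into one parameter of order two. The next theorem shows that such merging accounts for every limit. We write $\zeta$ for the parameters of the limiting model.

**Theorem 2** (The Effective Model). *Every sequence of networks $F_k\in\mathfrak M_B$ has a subsequence along which the following hold for some model $\Psi\in\mathfrak M_B$.*

1. *The forward laws converge to that of $\Psi$. Hence, for all training sets, labels and damping levels, the records converge in law to those of $\Psi$.*
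2. *There are polynomials $Z_{k,j}=\Pi_{d_j}Z_{k,j}$ in the network weights such that, for every $\ell$, the same conclusions hold for $(F_k,Z_{k,1},\dots,Z_{k,\ell})$ and $(\Psi,\zeta_1,\dots,\zeta_\ell)$. Thus $Z_{k,j}(\theta_t)$ follows the effective parameter $\zeta_j$ during training.*

*Conversely, every model in $\mathfrak M_B$ is such a limit of networks in $\mathfrak M_B$.*

*Proof.* See Appendix C. □

In the coordinates $\sqrt{d_j}\zeta_j$, the effective parameters are standard Gaussians trained with integer learning rates $d_j$. The usual kernel limit is the linear case $\Psi=\sum_ja_j\zeta_j$. Its NTK is $\sum_ja_ja_j^\top$, while its prior covariance is $\sum_ja_ja_j^\top/d_j$. Orders above one therefore produce the mismatch between these kernels that separates ensembles from Bayesian posteriors [Lee et al., 2019, He et al., 2020].

**Corollary 1** (Bounded Effective Size). *Fix $B$, $\varepsilon>0$ and finitely many runs. There is a finite list of finite polynomial models such that every network in $\mathfrak M_B$, of any size, can be coupled to one of them with $\mathbb E\sup_t|R_t-R'_t|\le\varepsilon$ for each run.*

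*Proof.* See Appendix C. □

## 4 Predictions of Standard Architectures under True and Linearized Dynamics

A *layer* is a finite family $z=(z_i)_{i\in I}$ of scalar functions of the weights. Starting from uniformly bounded constant layers, we allow three operations.

- **Coordinatewise maps:** $z_i'=\psi(z_i^1,\dots,z_i^b)$. Here $\psi$ belongs to a fixed finite set of smooth functions whose derivatives of every order grow at most polynomially.
- **Copying and averaging** along a map of index sets whose fibers have equal size.
- **Weight operations of width $\kappa$:** $z_j'=|I|^{-1/2}\sum_{i\in I}W_{ji}z_{ji}$ for $j\le\kappa$. The $W_{ji}$ are distinct weights on which $z$ does not depend. Two such operations use identical or disjoint arrays.

A *standard family* consists of networks built with a bounded number of operations, whose outputs are coordinatewise maps of weight operations of width one. The sizes of the layers are unrestricted and need not be comparable.

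This covers smooth fully connected, convolutional and residual networks, regularized layer normalization, and softmax transformers, at fixed depth and a fixed number of pixels or tokens. For example, the attention logits of $H$ heads with the usual square-root scaling form a weight operation of width $H$ in the query weights.

**Theorem 3** (Standard Architectures). *For every standard family:*

1. *Assumption 1 holds with one sequence $B$.*
2. *Fix a run and $M<\infty$, and let $\sigma_M=\inf\{t:1/\lambda_t\ge M\}$. Then $\sup_{t\le\sigma_M}|w_t|$ is tight over the family.*
3. *Every sequence in the family has a subsequence whose effective model is a deep Gaussian process:*
$$\Psi=\psi(s_1,\dots,s_b),\qquad s_i=\mathcal G_i(s_1,\dots,s_{i-1}),\qquad \mathcal G_i(s)=\sum_ja_{ij}(s)\zeta_j,$$
*where $b$ is finite, $\psi$ is smooth, and the Gaussian fields $\mathcal G_i$ are continuous.*

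*Proof.* See Appendix D. □

We can now identify the limit of the discrepancy that Rudner et al. [2019] bound. Linearized natural gradient descent converges to

$$F^{\rm lin}_\infty=\big(F+\Theta_{\cdot\mathcal X}\Theta_{\mathcal{XX}}^{-1}(\mathcal Y-F_{\mathcal X})\big)(\theta_0).$$

**Corollary 2** (Distributions over Trained Functions). *Let $F_k$ belong to a standard family and converge in forward law to $\Psi\in\mathfrak M_B$.*

1. *For $\rho>0$, the predictions and the NTK converge in law to those of $\Psi$, uniformly on every bounded time interval.*
2. *For $\rho=0$, suppose that $\sup_t1/\lambda_t$ is tight. Then this convergence holds on $[0,\infty]$, and*
$$\big(F_k(\theta_\infty),\,F^{\rm lin}_{k,\infty}\big)\Rightarrow\big(\Psi(\zeta_\infty),\,\Psi^{\rm lin}_\infty\big).$$
*In particular, the true and linearized distributions over functions merge exactly when they coincide for $\Psi$.*

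*Proof.* Theorem 3 makes $m_T$ tight in the first case, because $1/\lambda_t\le e^t/\rho$. It makes $m_\infty$ tight in the second. Apply Theorem 1, noting that $F^{\rm lin}_\infty$ is a continuous function of $w_0$ where $\Theta_{\mathcal{XX}}$ is invertible. □

The hypothesis in the second part is a uniform version of the positive definiteness assumed by Rudner et al. [2019]. It holds, for example, if the network has an additive linear branch whose Gram matrix is bounded below.

## 5 Conclusion

We showed that the limits of smooth, Gaussian-initialized networks are exactly the models with integer orders, and that forward passes determine how they train. Our results give no rates. They concern a fixed number of inputs and continuous time, and they do not cover ReLU activations or the mean-field regime. For undamped natural gradient descent we do not rule out loss of rank, an obstacle discussed by Arbel et al. [2023]. Outside standard families, we also do not rule out other kinds of blow-up in the limit.

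## References

D. Agrawal, T. Papamarkou, and J. Hinkle. Wide neural networks with bottlenecks are deep Gaussian processes. *JMLR*, 2020.

L. Ambrosio, E. Bruè, and D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Advances in Mathematics*, 2018.

M. Arbel, R. Menegaux, and P. Wolinski. Rethinking Gauss-Newton for learning over-parameterized models. *NeurIPS*, 2023.

G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 2008.

A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

B. He, B. Lakshminarayanan, and Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. *NeurIPS*, 2020.

R. Herry, D. Malicet, and G. Poly. Limit distributions for polynomials with independent and identically distributed entries. Preprint, 2023.

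J. Hron, Y. Bahri, J. Sohl-Dickstein, and R. Novak. Infinite attention: NNGP and NTK for deep attention networks. *ICML*, 2020.

J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. *ICML*, 2020.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. *FOCS*, 2012.

J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

E. Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364, 2021.

C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.

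D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

T. G. J. Rudner, F. Wenzel, Y. W. Teh, and Y. Gal. The natural neural tangent kernel: Neural network training dynamics under natural gradient descent. *NeurIPS Workshop on Bayesian Deep Learning*, 2019.

M. Sakai, R. Karakida, and M. Imaizumi. Infinite-width limit of a single attention layer: Analysis via tensor programs. arXiv:2506.00846, 2025.

O. Shem-Ur, K. Cohen, A. Orly, and Y. Oz. Neural tangent kernel perspective on parameter-space symmetries. arXiv:2401.04013, 2024.

F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 1997.

G. Yang and E. Littwin. Tensor programs IIb: Architectural universality of neural tangent kernel training dynamics. *ICML*, 2021.

L. Zhu, C. Liu, and M. Belkin. Transition to linearity of general neural networks with directed acyclic graph architecture. *NeurIPS*, 2022.

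# Supplementary Material

We use the following standard inequalities, whose constants do not depend on the dimension. For the last two, see Nualart [2006, Sections 1.4–1.5].

- **Poincaré:** $\operatorname{Var}u\le\mathbb E|\nabla u|^2$.
- **Logarithmic Sobolev:** $\mathbb E[u^2\log(u^2/\mathbb Eu^2)]\le2\mathbb E|\nabla u|^2$.
- **Hypercontractivity:** on Gaussian polynomials of bounded degree, the $L^q$ norms with $2\le q<\infty$ are equivalent.
- **Meyer:** for standard Gaussian parameters, Hilbert-valued $u$ and $1<q<\infty$, we have $\|Lu\|_{L^q}\le C_q(\|\nabla u\|_{L^q}+\|\nabla^2u\|_{L^q})$.

We write $P_s=e^{sL}$ and $P=P_{\log2}$, so that $P$ is the transition operator of the tree. We also use the identity

$$2\nabla u\cdot\nabla v=L(uv)-uLv-vLu.\tag{4}$$

## Appendix A  Stability of Training

Fix a run of a finite model and $K>1$, and let $\tau_K=\inf\{t:m_t\ge K\}$. Constants may depend on $B$, $N$, $K$ and the run. They never depend on the number of parameters or their orders.

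**Speed.** The residual satisfies $\dot g=-\Theta_{\mathcal{XX}}Ag$, and $\Theta_{\mathcal{XX}}A\succeq\min\{1,\lambda_{\min}(\Theta_{\mathcal{XX}})\}I$. For $\log(2K)\le t<\tau_K$ we have $\lambda_{\min}(\Theta_{\mathcal{XX}})\ge1/(2K)$. Hence

$$|A|\le C,\qquad |g_t|+|\dot\theta_t|\le Ce^{-ct}\qquad(t<\tau_K).\tag{5}$$

The solution therefore continues while $m_t$ is bounded, and it converges if $m_\infty<\infty$. Since $|R_t|\le2/m_t$, the record is continuous on $[0,\infty]$.

**Density.** The divergence of the vector field (2) with respect to $\gamma$ is

$$-\sum_{i,j\in\mathcal X}\big(A_{ij}g_jLF_i+A_{ij}\Theta_{ij}+g_jX_iA_{ij}\big).$$

This is bounded before $\tau_K$. The change of variables formula for the flow gives, for measurable $v\ge0$,

$$\mathbb E[v(\theta_t);\,t<\tau_K]\le e^{C_0t}\,\mathbb E_\gamma v.\tag{6}$$

**Comparing records.** For two models put $\tau=\tau_K\wedge\tau_K'$. Then, with an absolute constant $C_1$,

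$$\sup_t|R_t-R_t'|\le C_1\Big(\sup_{t\le\tau}|w_t-w_t'|+1/K\Big).\tag{7}$$

Indeed, $(1+|w|+1/\lambda)^{-1}$ is $1$-Lipschitz in each variable, and $|\lambda_t-\lambda_t'|\le|w_t-w_t'|$. Together with $|w_t|\le m_t$, this handles $t\le\tau$. At a finite $\tau$, one of $1/m,1/m'$ is at most $1/K$ and the other is close to it. Both decrease afterwards.

The density bound (6) grows with time, as it must when trajectories collapse onto the interpolating set. The next two lemmas overcome this. Define $u^*=(\sup_{0<s\le1}P_s|u|^2)^{1/2}$.

**Lemma 1** (Pointwise Estimates). *Let $u$ be Hilbert-valued, with all norms $\|u\|_{(r)}$ finite. Then $\|u^*\|_{L^2}\le3\|u\|_{(1)}$. For $x,x'$ outside a null set, $|x-x'|^2\le s\le1$ and $r\ge1$,*

$$|u(x)-u(x')|\le|x-x'|\big(v_u(x)+v_u(x')\big),\qquad v_u=(Lu)^*+2(\nabla u)^*,\tag{8}$$

$$|u(x')|\le2\sum_{i<r}(L^iu)^*(x)+s^r(L^ru)^*(x').\tag{9}$$

*Proof.* It suffices to treat polynomials. Fatou's lemma then extends the first claim, and that claim extends the other two by approximation along an almost everywhere convergent subsequence.

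We have $(u^*)^2\le|u|^2+\int_0^1P_s\big|L|u|^2\big|\,ds$ and $L|u|^2=2u\cdot Lu+2|\nabla u|^2$. Taking expectations gives the first claim.

The Gaussian measures $P_s(x',\cdot)$ and $P_s(x,\cdot)$ have a likelihood ratio with second moment

$$\exp\sum_j\frac{d_j(x_j-x_j')^2}{e^{2d_js}-1}\le e^{1/2}.$$

Cauchy–Schwarz gives $P_s|u|(x')\le2u^*(x)$, a case of the Harnack inequality of Wang [1997].

For (8), take $s=|x-x'|^2$. At each endpoint, $|u-P_su|\le s(Lu)^*$. On the segment between them, $|\nabla P_su|\le P_s|\nabla u|\le2(\nabla u)^*(x)$.

For (9), evaluate Taylor's formula

$$u=\sum_{i<r}\frac{(-s)^i}{i!}P_sL^iu+\frac{(-1)^r}{(r-1)!}\int_0^sa^{r-1}P_aL^ru\,da$$

at $x'$, and apply the Harnack bound to each term of the sum. □

**Lemma 2** (Functions along a Trajectory). *There are $r$ and $C$ such that every such $u$ satisfies*

$$\mathbb E\sup_{t\le\tau_K}|u(\theta_t)|\le C\|u\|_{(r)},\qquad \mathbb E\sup_{T\le t\le\tau_K}|u(\theta_t)-u(\theta_T)|\le Ce^{-cT/2}\|u\|_{(r)}.$$

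*An empty supremum is zero.*

*Proof.* Choose $\alpha\in(0,1)$ with $C_0\alpha\le c/2$, and an integer $r_0$ with $2c\alpha r_0\ge C_0$. For $t<\tau_K$, (5) gives $|\theta_t-\theta_{\alpha t}|^2\le s:=Ce^{-2c\alpha t}$. When $s\le1$, apply (9) with $x=\theta_{\alpha t}$ and $x'=\theta_t$, and then (6) at both times. This yields

$$\mathbb E[|u(\theta_t)|;\,t<\tau_K]\le C\big(e^{C_0\alpha t}+s^{r_0}e^{C_0t}\big)\|u\|_{(r_0+1)}\le Ce^{ct/2}\|u\|_{(r_0+1)}.$$

The remaining times form a bounded interval, on which (6) gives the same estimate. Apply it to $\nabla u$ and integrate against the speed bound (5). □

**Proof of Proposition 1.** We first prove part 2 for finite models. Let $\eta\to0$. All limits below are in probability, uniformly over pairs $F,F'$.

Write $\mathsf j=(F,LF,\nabla F,\nabla^2F)$, and similarly $\mathsf j'$. By (1), $\|\mathsf j-\mathsf j'\|_{(r)}\to0$ for every $r$. Lemma 2 then gives

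$$\eta_1:=\sup_{t\le\tau}|(\mathsf j-\mathsf j')(\theta'_t)|\to0.$$

Before $\tau$, the quantities $\nabla F,A,g$ are bounded for both models, so $|\dot\theta_t-\dot\theta'_t|\le C|\mathsf j(\theta_t)-\mathsf j'(\theta'_t)|$. By (6), the paths almost surely avoid the null set of Lemma 1 at almost every time. While $|\theta_t-\theta_t'|\le1$, inequality (8) therefore gives

$$|\dot\theta_t-\dot\theta_t'|\le C\eta_1+C|\theta_t-\theta_t'|\big(v_{\mathsf j}(\theta_t)+v_{\mathsf j}(\theta_t')\big).$$

Fix $T<\infty$. By (6), the integral of the last bracket over $[0,T\wedge\tau]$ has bounded expectation. Grönwall's inequality shows that on this interval $\theta-\theta'\to0$ uniformly and $\dot\theta-\dot\theta'\to0$ in $L^1(dt)$. The speeds are bounded, so the latter convergence also holds in $L^2(dt)$.

Next,

$$\mathsf j(\theta_t)-\mathsf j(\theta_t')=\int_0^t\big(\nabla\mathsf j(\theta_s)-\nabla\mathsf j(\theta_s')\big)\dot\theta_s'\,ds+\int_0^t\nabla\mathsf j(\theta_s)(\dot\theta_s-\dot\theta_s')\,ds.$$

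Both integrals tend to zero uniformly on $[0,T\wedge\tau]$. For the first, use (8) for $\nabla\mathsf j$ and (6). For the second, use Cauchy–Schwarz and (6).

By Lemma 2, each of $\mathsf j(\theta_t)$ and $\mathsf j'(\theta_t')$ changes by $O(e^{-cT/2})$ in expectation on $[T,\tau]$, and both have tight suprema. Letting $T\to\infty$ gives $\sup_{t\le\tau}|\mathsf j(\theta_t)-\mathsf j'(\theta_t')|\to0$. The state $w$ is a locally Lipschitz function of $\mathsf j$, with dimension-free constants. Part 2 for finite models now follows from (7) by letting $K\to\infty$.

For part 1, the sections are Cauchy in $L^2$, so their records are Cauchy in probability. Let $R$ be the limit. On $\{m_T<K-1\}$, the argument above shows that the displacements $\theta_t^\ell-\theta_0$ converge in probability, uniformly on $[0,T]$, in $\ell^2$.

The density bound (6) passes to the limit on this event, first for bounded continuous functions of finitely many coordinates and hence for all measurable ones. Compare both $\mathsf j^\ell$ and $\mathsf j$ with a fixed continuous $\mathsf j^{\ell_0}$, using these density bounds. This gives $\mathsf j^\ell(\theta_t^\ell)\to\mathsf j(\theta_t)$ in probability for each $t\le T$. Bounded convergence yields the integral form of (2).

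Part 2 for general models follows by passing to the limit in their sections. □

## Appendix B  From Forward Laws to Training

The *words* of a model are the countably many functions

$$X_{i_1}\cdots X_{i_a}F_j,\qquad X_{i_1}\cdots X_{i_a}LF_j\qquad(a\ge0).$$

Those of the first kind form the neural tangent hierarchy of Huang and Yau [2020]. By (4) and hypercontractivity, each word is an $L^2$-continuous function of $F$ among models of bounded degree.

**Lemma 3** (Polynomial Models). *Let $F_k,F_k'\in\mathfrak M_B$ be finite models of degree at most $D$. Suppose that their words at initialization converge jointly in law to the same limit. Then the initial points can be coupled so that $\sup_t|R_t-R_t'|\to0$ in probability for every run.*

*Proof.* By Skorokhod's theorem and disintegration, we can couple the initial points so that the difference of each word tends to zero in probability. For both sequences, $\sum_{a\le D}|\nabla^a(F,LF)(\theta_0)|$ is tight. By (7), it suffices to prove the following deterministic claim: if these sums are at most $\beta$ and every word difference tends to zero, then $\sup_{t\le\tau}|w_t-w_t'|\to0$.

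The entries of $w_0$ are words, so assume $\tau>0$. Constants may now depend on $\beta$ and $D$. By (5), both paths stay within a bounded distance of their initial points. Taylor's formula bounds $F$, $LF$ and their derivatives on a slightly larger complex ball.

Extend all inner products bilinearly. Since $A$ is bounded along the path, the vector field (2) is holomorphic and bounded on a complex ball of fixed radius around each point of the path. Picard iteration then extends $w$ and $w'$ holomorphically to the $\delta$-neighborhood of $[0,\tau]$ in $\mathbb C$. Both $\delta>0$ and the bound on the extensions are independent of $k$.

Each time derivative of $w$ at zero is a fixed polynomial in the words, the labels and the entries of $A$. These are bounded, so every derivative of $w-w'$ at zero tends to zero.

Fix $T<\infty$, and take any subsequence along which $T\wedge\tau$ converges. Montel's theorem and the identity theorem give $w-w'\to0$ uniformly on $[0,T\wedge\tau]$ along that subsequence, hence along the whole sequence. Finally, $|\dot w|+|\dot w'|\le Ce^{-ct}$ before $\tau$. Let $T\to\infty$. □

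**Lemma 4** (Forward Laws Determine Words). *Under the hypothesis of Theorem 1, the words of $\Pi_{\le D}F_k$ converge jointly in law to those of $\Pi_{\le D}\Psi$, for every $D$.*

*Proof.* An *expression* is a function obtained from bounded Lipschitz functions of $F$ by finitely many applications of $P$ and of Lipschitz maps in several variables. Replace each application of $P$ by an average over many children. By induction and the law of large numbers, an expression at the root is approximated in $L^2$, uniformly over models, by a bounded Lipschitz function of the outputs at finitely many nodes. Hence expressions converge jointly in law.

Call a rule assigning a function to each model *observable* if it is an $L^2$ limit of expressions, uniformly over $\mathfrak M_B$. Observables converge jointly in law. They are closed under linear combinations, $P$, Lipschitz maps and uniform $L^2$ limits. We need three further facts.

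- Each $F_i$ is observable, because the logarithmic Sobolev inequality makes $F_i^2$ uniformly integrable over $\mathfrak M_B$.
- Each $\Pi_a$ preserves observables. The spectrum of $P$ lies in $\{0\}\cup\{2^{-b}:b\ge0\}$, where $2^{-a}$ is isolated. So $\Pi_a$ is an operator-norm limit of polynomials in $P$.
- If $u$ and $v$ are observables of bounded degree, so are $Lu=-\sum_aa\Pi_au$ and $uv$. For the product, truncate both factors and use hypercontractivity.

By (4), every word of $\Pi_{\le D}F$ is observable. □

**Proof of Theorem 1.** By Proposition 1, we may replace $F_k$ by a section within $L^2$ distance $1/k$, and so assume that it is finite. For all $F\in\mathfrak M_B$, we have $\Pi_{\le D}F\in\mathfrak M_B$ and $\|F-\Pi_{\le D}F\|_{(0)}\le B_1/D$. Proposition 1 therefore reduces the claim to $\Pi_{\le D}F_k$ and $\Pi_{\le D}\Psi$, for fixed $D$.

Let $F_k'$ be the $k$-th section of $\Pi_{\le D}\Psi$. Its words and records converge to those of $\Pi_{\le D}\Psi$. By Lemma 4, the words of $\Pi_{\le D}F_k$ have the same limit law. Lemma 3 completes the proof, since its coupling serves all runs at once. □

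## Appendix C  Construction of the Effective Model

**Proof of Theorem 2.** Fix a nonprincipal ultrafilter on the indices $k$, and take limits along it. Let $\mathcal H$ be the Hilbert space of $L^2$-bounded sequences $(U_k)$ of functions of the network weights, with squared norm $\lim\mathbb EU_k^2$, modulo sequences of norm zero. Let $\mathcal H_a$ be the subspace of sequences of pure degree $a$. By hypercontractivity, multiplication is continuous from $\mathcal H_{\le a}\times\mathcal H_{\le b}$ to $\mathcal H_{\le a+b}$.

*Step 1: primitive elements generate.* For $a\ge1$, call $Z\in\mathcal H_a$ *primitive* if it is orthogonal to every product $UV$ with $U\in\mathcal H_b$, $V\in\mathcal H_{a-b}$ and $0<b<a$.

The space $\mathcal H_a$ is the closed span of its primitives and of the elements $\Pi_a(UV)=UV-\Pi_{<a}(UV)$. By induction on $a$, every element of $\mathcal H_{\le a}$ is thus a limit of polynomials in primitives, of total degree at most $a$ in the weights.

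By Assumption 1, each coordinate of $(F_k)$ is the sum in $\mathcal H$ of its components of pure degree. Countably many primitives therefore suffice to approximate all coordinates. Apply Gram–Schmidt within each degree. We obtain orthogonal primitives $Z_j\in\mathcal H_{d_j}$, which we normalize by $\|Z_j\|^2=1/d_j$.

*Step 2: their gradients are orthonormal.* Write a primitive as $I_a(f_k)$, the multiple Wiener integral of a symmetric $a$-tensor $f_k$. For $0<b<a$, view $f_k$ as a matrix with $b$ indices on one side and $a-b$ on the other.

Its operator norm tends to zero. To see this, let $p_k,q_k$ be leading unit singular vectors, which can be taken to be symmetric tensors. The operator norm equals

$$\langle f_k,p_k\otimes q_k\rangle=\tfrac1{a!}\,\mathbb E\big[I_a(f_k)I_b(p_k)I_{a-b}(q_k)\big],$$

which tends to zero by primitivity.

Now take two primitives $I_a(f_k)$ and $I_{a'}(f_k')$. By (4) and the product formula [Nualart, 2006, Proposition 1.1.3], the inner product of their gradients is a fixed linear combination of

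$$I_{a+a'-2b}(f_k\otimes_bf_k'),\qquad1\le b\le\min(a,a'),$$

where $\otimes_b$ contracts $b$ indices. If $b<a$ or $b<a'$, the contraction tends to zero by the operator norm bound. Only the constant term survives, and it equals the mean $a\,\mathbb E[I_a(f_k)I_{a'}(f_k')]$. Hence, in $\mathcal H$,

$$\nabla Z_i\cdot\nabla Z_j=\delta_{ij},\qquad LZ_j=-d_jZ_j.\tag{10}$$

*Step 3: the model.* Let $\gamma_d$ and $L_d$ be the measure and operator with orders $d_j$. By (10) and the chain rule, every polynomial $Q$ satisfies

$$L\big(Q(Z)\big)=(L_dQ)(Z).$$

Thus the substitution $\iota:Q\mapsto Q(Z)$ sends Hermite polynomials of degree $a$ into $\mathcal H_a$. In particular, it preserves expectations. It also preserves products, so it extends to an isometry $L^2(\gamma_d)\to\mathcal H$ commuting with each $\Pi_a$ and with $P$.

By Step 1, $(F_k)=\iota\Psi$ for some $\Psi$. Since $\|\Pi_a\Psi\|=\lim\|\Pi_aF_k\|$, we have $\Psi\in\mathfrak M_B$.

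*Step 4: convergence.* A mixed moment of the $Z_j$ at finitely many tree nodes is computed by repeatedly multiplying and applying $P$, and then taking an expectation. The map $\iota$ respects these operations. The moments therefore converge to those of the Gaussian tree with orders $d_j$, and so do the laws.

Approximating $\Psi$ in $L^2$ by polynomials gives convergence of the forward laws of $(F_k,Z_{k,1},\dots,Z_{k,\ell})$, for every $\ell$. These are countably many limits in metrizable spaces, so they all hold along one ordinary subsequence. Theorem 1 gives both assertions about training, after enlarging $N$ and $B$ for the second.

*Step 5: the converse.* Let $Q$ be a finite partial sum of the Hermite expansion of a given $\Psi\in\mathfrak M_B$. With normalized Hermite polynomials and disjoint sets of standard Gaussian weights, put

$$Z_{k,j}=(kd_j)^{-1/2}\sum_{i\le k}h_{d_j}(\theta_{ji}).$$

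The law of large numbers gives (10). Steps 3 and 4 show that the networks $Q(Z_k)$ converge to $Q$ in forward law, and that $\|\Pi_a(Q(Z_k))\|\to\|\Pi_aQ\|$.

Rescale each of these finitely many components to have norm exactly $\|\Pi_aQ\|$. This changes the network by $o(1)$ in $L^2$ and places it in $\mathfrak M_B$. Let $Q\to\Psi$ and take a diagonal sequence. □

**Proof of Corollary 1.** Records are bounded, so their convergence in law is equivalent to convergence in the Wasserstein-1 distance. By Theorem 2, the joint record laws of networks in $\mathfrak M_B$ form a relatively compact set in this distance. Choose a finite $\varepsilon/2$-net of networks. By Proposition 1, each of them is within $\varepsilon/2$ of one of its polynomial truncations. □

## Appendix D  Standard Architectures

**Proof of Theorem 3, part 1.** We show by induction that every unit has uniformly bounded $\|\nabla^az_i\|_{L^q}$ for all $a\ge0$ and $q<\infty$. For coordinatewise maps, use the chain rule and Hölder's inequality. For copying and averaging, use the triangle inequality.

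For a weight operation, $\nabla^az_j'$ consists of $|I|^{-1/2}\sum_iW_{ji}\nabla^az_{ji}$ and of $a$ terms in which one derivative falls on $W$. Conditionally on the other weights, the first term is a Hilbert-valued Gaussian with second moment $\operatorname{avg}_i|\nabla^az_{ji}|^2$. Each other term has squared norm $\operatorname{avg}_i|\nabla^{a-1}z_{ji}|^2$. Gaussian moment bounds and Minkowski's inequality close the induction.

**Cutting the narrow operations.** For parts 2 and 3, take any sequence in the family. Pass to a subsequence on which the list of operations is fixed, and on which each weight operation is either *narrow*, with constant width, or *wide*, with width tending to infinity.

Replace the outputs of the narrow operations by free variables $s\in\mathbb R^b$. The original network is recovered from a triangular system

$$s_i=G_i(\theta,s_1,\dots,s_{i-1}),\qquad G_i=W_i\cdot\phi_i,\qquad F=\psi(s).\tag{11}$$

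Here $W_i$ is a row of a narrow array. The vector $\phi_i$ is its normalized input, which depends only on $s$ and the wide weights. The induction of part 1 bounds all mixed derivatives in $(\theta,s)$ in every $L^q$, locally uniformly in $s$. Meyer's inequality gives the same bounds after applying $L$. Until we return to $F$, the operators $\nabla$ and $L$ act at fixed $s$.

*Step 1: the inputs are stiff.* Call a sequence of vector-valued maps $\phi$ with these bounds *stiff* if $\|\nabla\phi\|_{\rm op}\to0$ in probability. For a normalized layer $\phi=|I|^{-1/2}z$, the moment bounds make this equivalent to

$$\mu(z):=\operatorname{avg}_{i,i'}\mathbb E(\nabla z_i\cdot\nabla z_{i'})^2\to0.$$

Every normalized layer of the cut network is stiff, by induction:

- Constants and the variables $s$ have zero gradient.
- Copying and averaging do not increase the normalized operator norm.
- For a coordinatewise map, separate the rows on which the first derivatives of $\psi$ exceed a level $h$. Those rows have normalized Hilbert–Schmidt norm $O(1/h)$ in $L^2$. The others have vanishing normalized operator norm for fixed $h$.
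- For a wide operation, integrating over two distinct rows of $W$ gives $\mu(z')\le\mu(z)+C/\kappa$.

Narrow widths are bounded, so each $\phi_i$ is stiff.

Stiffness is preserved by $P_t$, by Jensen's inequality. It is therefore preserved by $L$, $\partial_s$ and $\Pi_a$. Indeed, their action on $\phi$ is approximated in $\|\cdot\|_{(1)}$, uniformly in $k$, by $(P_t-I)/t$, by difference quotients, and by polynomials in $P$, respectively.

*Step 2: gradient inner products concentrate.* Let $U=W\cdot\phi$ and $U'=W'\cdot\phi'$, where $W,W'$ are narrow rows and $\phi,\phi'$ are stiff functions of the wide weights. Then

$$\nabla U\cdot\nabla U'=\mathbf 1_{W=W'}\,\phi\cdot\phi'+W^\top\nabla\phi\,\nabla\phi'^\top W'.$$

Given the wide weights, its variance is at most $2|\nabla\phi\,\nabla\phi'^\top|^2$, which tends to zero in mean. By (4), its conditional mean is either zero or

$$\phi\cdot\phi'+\tfrac12\big(L(\phi\cdot\phi')-L\phi\cdot\phi'-\phi\cdot L\phi'\big).$$

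An inner product of stiff maps has vanishing gradient in $L^2$, and hence vanishing variance by the Poincaré inequality. By (1), $L(\phi\cdot\phi')\to0$ in $L^2$ as well. Thus

$$\operatorname{Var}(\nabla U\cdot\nabla U')\to0.\tag{12}$$

**Proof of part 2.** Let $U,U'$ range over the fields $LG_i$ and $\partial_s^\alpha G_i$ with $|\alpha|\le2$. By Step 1, these have the form required in Step 2. Set

$$u=\nabla U\cdot\nabla U'-\mathbb E[\nabla U\cdot\nabla U'].$$

Regard $u$ as a function of $\theta$ with values in a Sobolev space on $\{|s|\le S\}$, of order greater than $b/2$. By (12), the bounds on mixed derivatives, and interpolation, $\|u\|_{(r)}\to0$ for every $r$. Lemma 2 and the Sobolev embedding give, for fixed $K$ and $S$,

$$\sup_{t\le\tau_K}\ \sup_{|s|\le S}\big(|u|+|\nabla u|\big)(\theta_t,s)\to0\quad\text{in probability}.$$

So, with probability tending to one, on this range of $t$ and $s$,

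$$|\nabla U|\le C_S,\qquad|\nabla(\nabla U\cdot\nabla U')|\le1.\tag{13}$$

The constant $C_S$ does not depend on $K$.

Before $\sigma_M$ we have $|g_t|\le C|g_0|e^{-ct}$ and $|\dot\theta_t|^2\le-C\frac d{dt}|g_t|^2$, with constants depending only on $M$ and the run. Cauchy–Schwarz on unit time intervals bounds the path length by $C|g_0|$. Both $|g_0|$ and $\sup_{|s|\le S}|U(\theta_0,s)|$ are tight.

Fix $\delta>0$. Integrating (13) along the path bounds $|U(\theta_t,s)|$ for $t\le\tau_K\wedge\sigma_M$ and $|s|\le S$, with probability at least $1-\delta-o(1)$. This bound is also independent of $K$. Applying it successively in (11) bounds $s_1(\theta_t),\dots,s_b(\theta_t)$.

By the chain rule, every entry of $w_t$ is a polynomial in derivatives of $\psi$ and in the values of

$$U,\qquad\nabla U\cdot\nabla U',\qquad\nabla U\cdot\nabla(\nabla U'\cdot\nabla U'')$$

at $(\theta_t,s(\theta_t))$. Hence $|w_t|\le K_0$ on $[0,\tau_K\wedge\sigma_M]$ with probability at least $1-(b+1)\delta-o(1)$, where $K_0$ does not depend on $K$.

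Choose $K>1+K_0+M$. On this event $\tau_K<\sigma_M$ is impossible, so the bound holds up to $\sigma_M$. Every sequence thus has a subsequence on which the supremum is tight. This proves tightness over the family.

**Proof of part 3.** In Appendix C, choose the primitives so that they also approximate the countably many sequences $G_i(\cdot,s)$ with $s$ rational. Write $\mathcal G_i(s)$ for their preimages under $\iota$.

We have $\Pi_aG_i=W_i\cdot\Pi_{a-1}\phi_i$, so (12) applies to this function. Since $\iota$ respects (4), it follows that $|\nabla\Pi_a\mathcal G_i(s)|^2$ is constant.

A Gaussian polynomial with constant gradient norm is affine. Indeed, suppose its ordinary degree is $n\ge2$, with leading symmetric tensor $f\ne0$. The tensor of order $2n-2$ in its squared gradient norm takes the value $n^2|f(h,\dots,h,\cdot)|^2$ on $h^{\otimes(2n-2)}$. This is nonzero for some $h$, a contradiction. Each $\mathcal G_i(s)$ has mean zero, and is therefore linear in $\zeta$.

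The bounds on $s$-derivatives make the fields $G_i$ tight for locally uniform convergence. So the $\mathcal G_i$ extend to continuous fields, still linear in $\zeta$ at each $s$, and $(F_k,(G_i))$ converges jointly in law to $(\Psi,(\mathcal G_i))$ along a subsequence. The solution of (11) depends continuously on the fields. Hence (11) passes to the limit, which gives the stated form of $\Psi$. □
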